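# Clustering and Bounds for Target Set Selection under Majority Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a simple model of viral marketing, a member of a social network adopts a product once half of the members who influence her have done so. A *Perfect Target Set* is a set of initial adopters from which the product reaches everyone. Ackerman, Ben-Zwi and Wolfovitz proved that under these majority thresholds, every $n$-vertex digraph with positive in-degrees has a Perfect Target Set of size at most $n/2$. Disjoint cliques of even order show that this is tight.

We determine, up to a constant factor, how much can be saved from $n/2$ in terms of the in-degrees and the local clustering coefficients. A vertex of in-degree $d\ge2$ and clustering coefficient $1-\sigma<1$ contributes a saving of order
$$\max\{1/d,\ \min\{\sigma,(\sigma/d)^{1/3}\}\},$$
in directed as well as undirected graphs. For every $d\ge 2$ and $\sigma>0$ we give $d$-regular examples showing that no more can be guaranteed. In particular, the worst-case saving in triangle-free $d$-regular graphs is $\Theta(nd^{-1/3})$. For tournaments with positive in-degrees, the worst-case size of a minimum Perfect Target Set is $n/2-\Theta(n^{2/3})$, under both majority and strict majority thresholds.

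## 1 Introduction

People tend to follow most of their acquaintances, so a company that wins over a well-chosen group of customers may end up with the whole market. The size of that group depends on the network. In a community where everyone knows everyone, all members see the same thing, and about half of them must be persuaded before anyone else moves. Where members see different parts of the network, some can be tipped early and then help to tip the others. This paper measures that advantage.

Let $G=(V,E)$ be a digraph on $n$ vertices. Write $N(v)$ for the set of in-neighbors of $v$, and $d_v=|N(v)|$. An undirected graph is viewed as a symmetric digraph. Initially the vertices of a set $S$ are *active*. Any other vertex $v$ turns active, permanently, when at least $t(v)$ vertices of $N(v)$ are active. We say that $S$ *activates* the vertices that eventually turn active, and that $S$ is *perfect* if it activates all of $V$. The *majority* thresholds are $t(v)=\lceil d_v/2\rceil$, and the *strict majority* thresholds are $t(v)=\lceil (d_v+1)/2\rceil$.

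**Majority Perfect Target Set:**

**Input:** A digraph $G$ with positive in-degrees and majority thresholds.

**Problem:** Find a perfect set of the least possible size, $\mathrm{opt}(G)$.

Ackerman, Ben-Zwi and Wolfovitz [1] used a random ordering of the vertices to obtain a perfect set of size at most $\sum_v t(v)/(d_v+1)$. This gives $\mathrm{opt}(G)\le n/2$, and $2n/3$ for strict majority (see also Chang and Lyuu [4]). Their tight examples are unions of cliques. We study the *saving*
$$\mathrm{sav}=\mathrm{sav}(G)=n/2-\mathrm{opt}(G).$$

Ehard and Rautenbach [7] characterized the undirected graphs that attain the bound of [1], and Cordasco et al. [6] refined it for graphs with leaves. Khoshkhah, Soltani and Zaker [11, 12] studied strict majority. They proved a bound of $\lfloor n/2\rfloor$ for *oriented* graphs (digraphs without cycles of length two), and showed that the constant cannot be lowered below $2/5$. For small thresholds, better bounds are known under girth or expansion assumptions [5, 9]. Random regular graphs were analyzed by methods of statistical physics [10]. We are not aware of earlier work that finds the order of the worst-case saving, even for triangle-free graphs or for tournaments.

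Let $\sigma_v$ be the fraction of ordered pairs of distinct vertices of $N(v)$ that are not edges, with $\sigma_v=0$ if $d_v=1$. Thus $1-\sigma_v$ is the local clustering coefficient of $v$ [20]. Define
$$\varphi(\sigma,d)=\begin{cases}0&\sigma=0,\\ 1/d&0<\sigma\le 1/d,\\ \sigma&1/d\le\sigma\le d^{-1/2},\\ (\sigma/d)^{1/3}&d^{-1/2}\le\sigma\le1.\end{cases}$$

Our main result (Theorem 3.4) is that there is an absolute constant $c>0$ such that every digraph with positive in-degrees satisfies
$$\mathrm{opt}(G)\le \frac n2-c\sum_{v\in V}\varphi(\sigma_v,d_v). \tag{1}$$
No regularity or expansion is assumed. Theorem 4.2 shows that only the constant can be improved: for every $d\ge2$ and $\sigma\in(0,1]$ there is a $d$-regular graph with all $\sigma_v\ge\sigma$ whose saving is $O(\varphi(\sigma,d)\,n)$.

For oriented graphs, and for triangle-free graphs without isolated edges, the saving is $\Omega(\sum_v d_v^{-1/3})$. This parallels the improvements over a random solution obtained by Shearer [16] for cuts in triangle-free graphs, and by Berger and Shor [2] for acyclic subgraphs of oriented graphs. In those problems the relative gain is $d^{-1/2}$. For tournaments we obtain the worst-case value $n/2-\Theta(n^{2/3})$ under both kinds of majority, so the constant $1/2$ in [12] is optimal.

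The proof borrows three ideas. Comparing an ordering with its reverse comes from [11, 12]. Using random signs to create an imbalance is familiar from the Gale–Berlekamp switching game (see [17]). Separating almost-cliques from the rest of a graph goes back to Reed [15]. The new step is Lemma 2.4, which turns any disagreement between the neighborhood averages of adjacent vertices into a saving.

**Organization.** Section 2 relates the saving to orderings of the vertices. Section 3 proves (1), and Section 4 gives the matching examples. Digraphs are finite, have no loops or parallel edges, and have positive in-degrees. Thresholds are majority thresholds unless stated otherwise. Constants implicit in $O$, $\Omega$ and $\Theta$ are absolute. We write $N[v]=N(v)\cup\{v\}$, and $P_v$ for the uniform distribution on $N(v)$. We repeatedly use the Paley–Zygmund inequality, $\Pr[X\ge \mathbb EX/2]\ge(\mathbb EX)^2/(4\,\mathbb EX^2)$ for $X\ge0$.

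## 2 A Two-Sided Ordering Model

Given an ordering of $V$, call a vertex *free* if it is activated by the set of vertices before it, and also by the set of vertices after it.

**Lemma 2.1.** *Every ordering has at most $2\,\mathrm{sav}$ free vertices.*

*Proof.* The vertices that are not activated by their predecessors form a perfect set, by induction along the ordering. So do the vertices that are not activated by their successors. These two sets are disjoint, since every vertex has at least half of its in-neighbors on one side. Neither contains a free vertex. ∎

A set $K$ is a *closed clique* if $N[v]=K$ for all $v\in K$. Let $Q$ be the union of the closed cliques, and let $V'=V\setminus Q$. Every vertex with $\sigma_v>0$ lies in $V'$.

**Lemma 2.2.** $\sum_{v\in V'}1/d_v=O(\mathrm{sav})$.

*Proof.* Order the vertices by independent uniform times in $[0,1]$. If $d_v$ is even, then with probability $1/(d_v+1)$ exactly half of $N(v)$ precedes $v$, and $v$ is free.

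Suppose $d_v$ is odd and some $u\in N(v)$ satisfies one of the following.

- (a) $v\notin N(u)$. Put $W=\{u\}$.
- (b) There is $y\in N(u)\setminus N[v]$. Put $W=\{u,y\}$.
- (c) There are $x\in N(v)\setminus N[u]$ and $y\in N(u)\cap N(v)$. Put $W=\{u,x,y\}$.

The set $N(v)\setminus W$ has even size, and $v$ splits it evenly with probability at least $1/d_v$. Given this, the time of $v$ has a symmetric unimodal density, so it lies in $[1/4,3/4]$ with probability at least $1/2$. Fix all times outside $W$ so that both events hold. Each assignment of the vertices of $W$ to the two sides of $v$ then has probability at least $1/64$.

One of these assignments makes $v$ free. Some side of $v$ contains at least half of $N(u)$, unless $v\in N(u)$ and $v$ splits the rest of $N(u)$ evenly. In cases (b) and (c), choose the side of $y$ to avoid this exception. In case (c), put $x$ opposite to $y$. Finally, put $u$ opposite to a side containing at least half of $N(u)$. That side activates $u$ and contains $(d_v-1)/2$ further in-neighbors of $v$. The side of $u$ contains $(d_v+1)/2$ of them. Hence $v$ is free with probability at least $1/(128d_v)$.

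By Lemma 2.1, the vertices considered so far contribute $O(\mathrm{sav})$. Let $v\in V'$ be any other vertex. As (a) and (b) fail, $v\in N(u)\subseteq N[v]$ for all $u\in N(v)$. As $v\notin Q$, there are $u\in N(v)$ and $x\in N(v)\setminus N[u]$. As (c) fails, $N(u)=\{v\}$. So $u$ is itself covered by case (b), it determines $v$, and we may charge $1/d_v$ to $1/d_u=1$. ∎

Larger savings come from biased orderings. For $f:V\to[-1,1]$, let $\bar f(v)$ be the average of $f$ over $N(v)$. Give the vertices independent labels $\ell_x\in\{1,0,-1\}$ with
$$\Pr[\ell_x=\pm1]=\frac{2\pm f(x)}{40},\qquad \Pr[\ell_x=0]=\frac9{10}.$$
The *$f$-ordering* lists the vertices labeled $1$, then those labeled $0$, then those labeled $-1$. Each group is in uniformly random order.

Let $m_v$ be the number of in-neighbors of $v$ labeled $0$, and let $b_v=\sum_{x\in N(v)}\ell_x$. Call $v$ *typical* if $m_v\ge0.8d_v$. By Chebyshev's inequality, this fails with probability $O(1/d_v)$. For typical $v$ define
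$$\mu_v=\frac12-\frac{b_v}{2m_v}\in\Big[\frac38,\frac58\Big].$$
Exactly $d_v/2-\mu_vm_v$ in-neighbors of $v$ are labeled $1$. Together with any $\mu_vm_v$ or more in-neighbors labeled $0$, they activate $v$.

The *influence* of a vertex $x$ is $w_x=\sum_{v\in V}P_v(x)$.

**Lemma 2.3.** $\sum_{x\in V}|w_x-1|=O(\mathrm{sav})$.

*Proof.* In an $f$-ordering, let $S$ be the set of vertices preceded by fewer than half of their in-neighbors. It is perfect, and it contains at most half of each closed clique.

Let $v$ be typical. If $\ell_v=-1$, then $v\notin S$. If $\ell_v=0$, then given the labels, $v\in S$ with probability at most $\mu_v+1/m_v$. We have $\mathbb E[b_v\mid m_v]=(d_v-m_v)\bar f(v)/2$. Also, $m_v/d_v$ has mean $0.9$ and variance $O(1/d_v)$. A second-order expansion of $(1-y)/y$ at $y=0.9$ therefore gives
$$\mathbb E[\mu_v\mathbf 1_{v\text{ typical}}]=\frac12-\frac{\bar f(v)}{36}+O(1/d_v).$$
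Consequently
$$\Pr[v\in S]\le\frac{2+f(v)}{40}+\frac9{10}\Big(\frac12-\frac{\bar f(v)}{36}\Big)+O(1/d_v)=\frac12-\frac{\bar f(v)-f(v)}{40}+O(1/d_v).$$
The sum of $\bar f-f$ over a closed clique is zero, and its sum over $V$ is $\sum_xf(x)(w_x-1)$. Take $f(x)=\operatorname{sign}(w_x-1)$, sum over $v\in V'$, and apply Lemma 2.2. ∎

For a function $h$ on the edges, write
$$\langle h(u,v)\rangle=\sum_{v\in V'}\frac1{d_v}\sum_{u\in N(v)}h(u,v).$$
Since $\sum_{v\in Q}P_v(x)=\mathbf 1_Q(x)$, Lemma 2.3 implies that every $h:V\to[0,1]$ satisfies
$$\big|\langle h(u)\rangle-\langle h(v)\rangle\big|=\Big|\sum_xh(x)(w_x-1)\Big|=O(\mathrm{sav}).\tag{2}$$

Let $\kappa_v(f)$ be the largest $\gamma\ge0$ such that at least $\gamma d_v$ in-neighbors $u$ of $v$ satisfy $|\bar f(u)-\bar f(v)|\ge\gamma$. To bound it we use three standard facts.

- **(F1)** Let $Y$ be a sum of functions, each depending on at most two of a family of independent random variables whose values all have probability at least $1/40$. Then $\mathbb EY^4=O((\mathbb EY^2)^2)$ [14, Chapter 10]. Hence $|Y|\ge\|Y\|_2/2$ with probability $\Omega(1)$.
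- **(F2)** A binomial or hypergeometric variable with success fraction in $[1/3,2/3]$ is at least its mean with probability at least $1/30$.
- **(F3)** A real variable with a log-concave density is at least its mean with probability at least $1/e$ [13].

To verify (F2), recall that such a variable is distributed as a sum of independent Bernoulli variables [19]. Unless it is constant, its variance $\nu$ is at least $2/9$. Its centered version $Z$ then has $\mathbb EZ^4\le3\nu^2+\nu\le7.5\nu^2$. Hölder's inequality gives $\nu/7.5\le(\mathbb E|Z|)^2\le4\nu\Pr[Z>0]$.

**Lemma 2.4.** *For every $f:V\to[-1,1]$ we have $\sum_{v\in V'}\kappa_v(f)=O(\mathrm{sav})$.*

*Proof.* Let $D$ be a large constant, chosen last. Fix $v\in V'$ and put $\gamma=\kappa_v(f)$. Let $U$ be the set of $u\in N(v)$ with $|\bar f(u)-\bar f(v)|\ge\gamma$ and $d_u\ge D$.

The vertices with $\gamma<D/d_v$ contribute $O(\mathrm{sav})$ by Lemma 2.2. If $|U|<\gamma d_v/2$, then at least $\gamma d_v/2$ in-neighbors of $v$ have in-degree below $D$. Such vertices $v$ contribute at most $2D\langle1/d_u\rangle$, which is $O(\mathrm{sav})$ by (2) and Lemma 2.2.

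Assume therefore that $\gamma d_v\ge D$ and $|U|\ge\gamma d_v/2$. By Lemma 2.1, it suffices to show that $v$ is free in the $f$-ordering with probability $\Omega(\gamma)$.

*The labels.* Fix $u\in U$ and let $Y=b_um_v-b_vm_u$. The expectation of $\ell_x\mathbf 1_{\ell_y=0}$ is $0.045f(x)$ for $x\ne y$, and $0$ for $x=y$. The diagonal terms cancel in $Y$, so
$$\mathbb EY=0.045\,d_ud_v(\bar f(u)-\bar f(v)).$$
Condition on $\ell_u=\ell_v=0$. This changes $\mathbb EY$ by at most $d_u+d_v$. We claim that now
$$\|Y\|_2\ge c_0\,d_ud_v\big(\gamma+\sqrt D/d_u\big),\tag{3}$$
where $c_0>0$ does not depend on $D$.

If $d_u\ge d_v/2$, then $\gamma\ge D/d_v\ge D/(2d_u)$, and (3) follows from $\|Y\|_2\ge|\mathbb EY|$.

Suppose $d_u<d_v/2$. With probability at least $1/2$, the vertex $v$ is typical and $N(u)$ has at least $d_u/20$ nonzero labels. Given such a set of zero labels, $Y$ is linear in the remaining labels, which are independent with variance at least $3/4$. Those in $N(u)$ have coefficient at least $m_v-m_u\ge0.3d_v$. Thus
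$$\|Y\|_2=\Omega(d_v\sqrt{d_u})=\Omega(d_v\sqrt D),$$
with constants independent of $D$. Together with $|\mathbb EY|\ge0.045\gamma d_ud_v-2d_v$, this proves (3).

Call $u$ *useful* if $\ell_u=\ell_v=0$, both $u$ and $v$ are typical, and
$$|\mu_u-\mu_v|\ge c_1\big(\gamma+\sqrt D/d_u\big).\tag{4}$$
Here $|\mu_u-\mu_v|=|Y|/(2m_um_v)$, and typicality fails with probability $O(1/D)$. By (3) and (F1), there is $c_1>0$, independent of $D$, for which each $u\in U$ is useful with probability at least $c_1$. So with probability at least $c_1/2$, at least $c_1|U|/2$ vertices are useful.

Fix such labels. Negating the labels reverses the ordering in distribution, preserves freeness, and replaces each $\mu$ by $1-\mu$. We may therefore assume that there is a set $U'$ of at least $c_1\gamma d_v/8$ useful vertices with $\mu_u<\mu_v$.

*The ordering.* Order the vertices labeled $0$ by independent uniform times. Put
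$$c_2=\frac3{8\cdot900e},\qquad \alpha=\frac{c_1c_2}{16},\qquad h=\alpha\gamma d_v.$$
For large $D$ we have $h\ge2$. Let $\rho$ be the number of in-neighbors of $v$ that are labeled $0$ and precede $v$. It is uniform on $\{0,\dots,m_v\}$. Hence, with probability at least $\alpha\gamma/4$,
$$\mu_vm_v-h\le\rho<\mu_vm_v.\tag{5}$$

Fix such a $\rho$, and let $u\in U'$. With probability at least $3/8$, $u$ follows $v$. Condition on this too. Among the in-neighbors of $u$ that are labeled $0$ and precede $v$, let $X_1$ count those in $N(v)$, and let $X_2$ count the others.

These two variables are independent. The first is hypergeometric with success fraction $\theta_1=\rho/(m_v-1)$. The second is binomial given the time of $v$, and that time has a log-concave beta density with mean $\theta_2=(\rho+1)/(m_v+2)$. Both $\theta_i$ lie in $[1/3,2/3]$ and are at least $\mu_v-(h+2)/m_v\ge\mu_v-3\alpha\gamma$.

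Apply (F2) to $X_1$. Apply (F3) to the time of $v$, and then (F2) to a binomial variable with parameter $\theta_2$, which $X_2$ then dominates. With probability at least $1/(900e)$ we get
$$X_1+X_2\ge(m_u-1)(\mu_v-3\alpha\gamma)\ge m_u(\mu_v-3\alpha\gamma-2/d_u)\ge\mu_um_u.$$
The last step uses (4) and the choice of $D$. In this event the predecessors of $v$ activate $u$.

Thus, given $\rho$, each $u\in U'$ follows $v$ and is activated by the predecessors of $v$ with probability at least $c_2$. With probability at least $c_2/2$, this happens for at least $c_2|U'|/2\ge h$ vertices $u$. By the left inequality in (5), the predecessors of $v$ then activate $v$. By the right inequality, more than half of $N(v)$ follows $v$. So $v$ is free. ∎

## 3 Upper Bounds for Perfect Target Sets

It remains to find functions $f$ for which $\sum_v\kappa_v(f)$ is large. We select a few vertices $u$ at random, and for each of them shift $f$ up or down on a set $Z_u$. The analysis compares the two directions of a single shift, so the combined effect of the other shifts on $\bar f$ need not be small.

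A *scheme* assigns to each vertex $u$ a set $Z_u\subseteq V$ and numbers $q_u,a_u\in[0,1]$, such that
$$\sum_{u:\,x\in Z_u}q_ua_u^2\le2\qquad\text{for all }x\in V.\tag{6}$$
An edge $(u,v)$ is *sensitive* if
$$|P_u(Z_u)-P_v(Z_u)|\ge\frac1{16}\sum_{x\in Z_u}|P_u(x)-P_v(x)|.$$
Its *strength* $\mathrm{str}(u,v)$ is $a_u|P_u(Z_u)-P_v(Z_u)|$ if it is sensitive, and $0$ otherwise.

**Lemma 3.1.** *Fix a scheme. Suppose the numbers $\gamma_v\ge0$, $v\in V'$, satisfy*
$$\sum_{u\in N(v):\ \mathrm{str}(u,v)\ge\gamma_v}q_u\ \ge\ \gamma_vd_v.$$
*Then $\sum_{v\in V'}\gamma_v=O(\mathrm{sav})$.*

*Proof.* Let the variables $\xi_u$ be independent, equal to each of $1$ and $-1$ with probability $q_u/2$, and to $0$ otherwise. Let $f(x)$ be $\frac1{13}\sum_{u:\,x\in Z_u}\xi_ua_u$, truncated to $[-1,1]$.

Take a sensitive edge $(u,v)$ and expose all variables except $\xi_u$. Changing $\xi_u$ from $-1$ to $1$ changes $\bar f(u)-\bar f(v)$ by
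$$\frac{2a_u}{13}\sum_{x\in Z_u}\beta_x\big(P_u(x)-P_v(x)\big),$$
where $\beta_x\in[0,1]$. We have $\beta_x=1$ unless the other terms $\xi_{u'}a_{u'}$ at $x$ sum to more than $12$ in absolute value. By (6) and Chebyshev's inequality, $\Pr[\beta_x\ne1]\le1/64$. By sensitivity,
$$\mathbb E\sum_{x\in Z_u}(1-\beta_x)|P_u(x)-P_v(x)|\le\tfrac14|P_u(Z_u)-P_v(Z_u)|.$$
By Markov's inequality, with probability at least $1/2$ the change has absolute value at least $\mathrm{str}(u,v)/13$. Therefore the event
$$\xi_u\ne0\quad\text{and}\quad|\bar f(u)-\bar f(v)|\ge\mathrm{str}(u,v)/26$$
has probability at least $q_u/4$.

Lemma 2.2 accounts for the vertices with $\gamma_vd_v<1$. For any other $v$, let $y\ge1$ be the sum in the statement. Let $X$ count the vertices $u$ in that sum for which the event above occurs. Then $\mathbb EX\ge y/4$. Since $X$ is at most the number of these $u$ with $\xi_u\neq0$, we have $\mathbb EX^2\le y+y^2\le2y^2$. So $X\ge y/8$ with probability at least $1/128$, and then $\kappa_v(f)\ge\gamma_v/26$. Take expectations in Lemma 2.4. ∎

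Let $\mathrm{dist}(u,v)=1-|N(u)\cap N(v)|/\max\{d_u,d_v\}$. This is the total variation distance between $P_u$ and $P_v$. Let $\mathrm{miss}(u,v)=|N(v)\setminus N(u)|/d_v$, and let $s_v$ be the average of $\mathrm{dist}(u,v)$ over $u\in N(v)$. Then
$$\sigma_v\le\frac1{d_v}\sum_{u\in N(v)}\mathrm{miss}(u,v)\le s_v.\tag{7}$$

**Lemma 3.2.** $\sum_{v\in V'}s_vd_v^{-1/3}=O(\mathrm{sav})$.

*Proof.* Put $a_u=d_u^{-1/3}$ and $T=\langle a_u\,\mathrm{miss}(u,v)\rangle$. Since $\mathrm{miss}(u,v)\ge1-d_u/d_v$, we have $(a_u-a_v)_+\le a_u\,\mathrm{miss}(u,v)$. By (2),
$$\langle(a_v-a_u)_+\rangle\le T+O(\mathrm{sav}).$$
Moreover, $\mathrm{dist}(u,v)\le\mathrm{miss}(u,v)+(1-d_v/d_u)_+$ and $a_u(1-d_v/d_u)_+\le3(a_v-a_u)_+$. Hence
$$\langle a_u\,\mathrm{dist}(u,v)\rangle\le4T+O(\mathrm{sav}),\qquad\langle a_v\,\mathrm{dist}(u,v)\rangle\le5T+O(\mathrm{sav}).\tag{8}$$
The second quantity is the sum in the statement, so it suffices to bound $T$.

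Let $H=\{x:w_x>2\}$, $Z_u=N(u)\setminus H$ and $q_u=a_u$. This is a scheme, because the sum in (6) is $w_x$ for $x\notin H$ and $0$ for $x\in H$. Let $\gamma_v$ be half the average strength of the edges entering $v$. The edges of strength at least $\gamma_v$ that enter $v$ have total strength at least $\gamma_vd_v$, and $q_u\ge\mathrm{str}(u,v)$. Lemma 3.1 thus gives $\langle\mathrm{str}(u,v)\rangle=O(\mathrm{sav})$.

For every edge, $P_u(Z_u)-P_v(Z_u)\ge\mathrm{miss}(u,v)-P_u(H)$. If the edge is not sensitive, the left side is at most $\mathrm{dist}(u,v)/8$. In either case,
$$a_u\,\mathrm{miss}(u,v)\le\mathrm{str}(u,v)+P_u(H)+a_u\,\mathrm{dist}(u,v)/8.$$
By (2) and Lemma 2.3, $\langle P_u(H)\rangle\le\sum_{x\in H}w_x+O(\mathrm{sav})=O(\mathrm{sav})$. Summing and using (8) gives $T\le T/2+O(\mathrm{sav})$. ∎

In an oriented graph, $N(v)$ spans fewer than $d_v^2/2$ edges, so $s_v\ge1/2$. In a triangle-free undirected graph, $s_v=1$.

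**Corollary 3.3.** *Let $G$ have positive in-degrees and majority thresholds. If $G$ is oriented, or is an undirected triangle-free graph without isolated edges, then $\mathrm{opt}(G)\le n/2-\Omega(\sum_vd_v^{-1/3})$.*

### 3.1 Highly clustered neighborhoods

When $\sigma_v$ is small, $\varphi(\sigma_v,d_v)$ can be much larger than $\sigma_vd_v^{-1/3}$. To obtain it, we locate the almost-cliques of $G$ and take $Z_u$ to be a set of *non*-neighbors of $u$ in its almost-clique.

**Theorem 3.4.** *There is an absolute constant $c>0$ such that every digraph with positive in-degrees and majority thresholds has a perfect set of size at most $n/2-c\sum_v\varphi(\sigma_v,d_v)$.*

*Proof.* Let $\psi(\sigma,d)=\min\{\sigma,(\sigma/d)^{1/3}\}$ and $\psi_v=\psi(\sigma_v,d_v)$. By Lemma 2.2, it suffices to prove $\sum_{v\in V'}\psi_v=O(\mathrm{sav})$.

Put $\delta=10^{-4}$. Call $v\in V'$ *dense* if $s_v\le\delta^2$ and $P_v(Q)\le\delta$. As $\psi_v\le d_v^{-1/3}$, Lemma 3.2 accounts for the vertices with $s_v>\delta^2$. By (2) with $h=\mathbf 1_Q$, only $O(\mathrm{sav})$ vertices of $V'$ have $P_v(Q)>\delta$. It remains to sum $\psi_v$ over the dense vertices.

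*Step 1: clusters.* For dense $v$, let $C_v=\{u\in N(v)\setminus Q:\mathrm{dist}(u,v)\le\delta\}$. Then $|C_v|\ge(1-2\delta)d_v$. Choose a maximal pairwise disjoint family of these sets, and call its members *cores*.

If $u$ belongs to a core $C$, then $P_u$ is within total variation distance $3\delta$ of the uniform distribution on $C$. For every dense $v$, the set $C_v$ meets some core $C$, so $P_v$ is within $4\delta$ of the uniform distribution on $C$. *Assign* $v$ to such a core.

For $\theta\in[1/2,3/4]$, define the *cluster* of $C$ to be $K_C=\{u:P_u(C)>\theta\}$. The clusters are disjoint subsets of $V'$. Each contains its core and all vertices assigned to that core.

For any $f$, the average of $|\bar f(u)-\bar f(v)|$ over $u\in N(v)$ is at most $3\kappa_v(f)$. Let $f$ be an independent uniform sign on each core, and $0$ elsewhere. Lemma 2.4 and Jensen's inequality give
$$\big\langle\max_C|P_u(C)-P_v(C)|\big\rangle\le\mathbb E\big\langle|\bar f(u)-\bar f(v)|\big\rangle=O(\mathrm{sav}).$$
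For uniformly random $\theta$, an edge $(u,v)$ has exactly one end in $K_C$ with probability at most $4|P_u(C)-P_v(C)|$. This probability is positive for at most two cores. Define
$$e_K=\sum_{x\in K}|w_x-1|+\sum_{\substack{(u,v)\in E\\ |\{u,v\}\cap K|=1}}\frac1{d_v}.$$
Using also Lemma 2.3, we can fix $\theta$ so that $\sum_Ke_K=O(\mathrm{sav})$, the sum being over all clusters.

*Step 2: the contribution of one cluster.* Fix $K=K_C$, and write $r=|K|$ and $e=e_K$. Every $u\in K$ has $d_u\le2r$. By the definition of $e$,
$$\Big|\sum_{u\in K}P_u(X)-|X|\Big|\le e\qquad\text{for all }X\subseteq K.\tag{9}$$
If $e\ge\delta r$, the vertices assigned to $C$ contribute at most $r=O(e)$. Assume $e<\delta r$. Taking $X=C$ in (9) gives $(1-3\delta)|C|+|K\setminus C|/2\le|C|+e$, so $|K\setminus C|\le8\delta r$. It follows that the vertices of $C$, and those assigned to $C$, have in-degree at least $r/2$.

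Say that $u$ *misses* $x$ if $x\notin N(u)$. In particular, $u$ misses itself. Let $kr$ be the number of pairs $(u,x)\in K^2$ in which $u$ misses $x$. Then $1\le k\le19\delta r\le r/128$. Put
$$j=\min\{k,(kr)^{1/3}\}.$$
If $v$ is assigned to $C$, then (7) gives $\sigma_v\le4k/r+2P_v(V\setminus K)$. The function $\psi$ is increasing and subadditive in $\sigma$, and nonincreasing in $d$. Hence $\psi_v\le4j/r+2P_v(V\setminus K)$, and the vertices assigned to $C$ contribute at most $4j+2e$.

This is $O(e)$ if $e\ge k/130$. Call the cluster *essential* if $e<\delta r$ and $e<k/130$. We must show that the values $j$ of the essential clusters sum to $O(\mathrm{sav})$.

*Step 3: the missing pairs are spread out.* Let $K$ be essential. Let $X$ be the set of vertices of $K$ that are missed by more than $4k$ vertices of $K$. Then $|X|\le r/4$. For $u\in K$ put
$$Z_u=K\setminus(X\cup N(u)),\qquad l_u=|Z_u|,\qquad h_u=|X\setminus N(u)|.$$
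Thus $\sum_{u\in K}(h_u+l_u)=kr$. We have
$$P_u(X)\le\frac{|X|-h_u}{r-h_u-l_u}\le\frac{|X|-h_u/2+4l_u}{r}.$$
If $l_u\le r/4$, the second inequality follows from $1/(1-y)\le1+2y$ for $0\le y\le1/2$. If $l_u>r/4$, the right side exceeds $1$. Summing over $K$ and using (9) gives $\sum h_u\le8\sum l_u+2er$. Therefore
$$kr\le9\sum_{u\in K}l_u+2er.\tag{10}$$

Next we discard the set $Y$ of vertices of $K$ with fewer than $r/8$ out-neighbors in $K$. Let $B=\{u\in K:d_u<r/2\}$. Then $B\cap C=\emptyset$, and $l_u\ge r/4$ for $u\in B$. For $Y'\subseteq Y$, (9) gives
$$|Y'|-e\le\sum_{v\in K}P_v(Y')\le\frac{|Y'|}4+\sum_{v\in B}P_v(Y').$$
Taking $Y'=Y$ yields $|Y|\le\frac43(|B|+e)$. The set $Y'=Y\cap B$ avoids $C$, so $P_v(Y')\le1/2$ for $v\in B$. This yields $|Y\cap B|\le\frac43(|B|/2+e)$, that is, $|B|\le3|B\setminus Y|+4e$. Hence $|Y|\le4|B\setminus Y|+7e$.

Let $L=\sum_{u\in K\setminus Y}l_u$. Since $L\ge|B\setminus Y|r/4$, we obtain
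$$\sum_{u\in K}l_u\le L+|Y|r\le17L+7er.$$
By (10), $kr\le153L+65er$, and so $L\ge kr/306$. Put $\eta=10^{-3}$ and $U=\{u\in K\setminus Y:l_u\ge\eta k\}$. Then
$$\sum_{u\in U}l_u\ge\eta kr.\tag{11}$$

*Step 4: the scheme.* In every essential cluster, give each $u\in U$ the set $Z_u$ above and the numbers
$$q_u=\frac{jl_u}{kr},\qquad a_u=\frac{\eta j}{l_u}.$$
Both lie in $[0,1]$. All other vertices get $Z_u=\emptyset$ and $q_u=a_u=0$. Since $j^3\le kr$, we have $q_ua_u^2\le\eta/k$. A vertex lies in at most $4k$ of the sets $Z_u$, all from its own cluster, so (6) holds.

Call an edge $(u,v)$ *good* if $u\in U$, $v\in K$ and $|Z_u\cap N(v)|\ge l_u/2$. As $P_u$ vanishes on $Z_u$, a good edge is sensitive, with strength at least $\eta j/(4r)$. For fixed $u\in U$, at most $8k\le r/16$ vertices of $K$ miss more than half of $Z_u$. Since $u\notin Y$, at least $r/16$ good edges leave $u$.

For $v\in K$, let $y_v$ be the sum of $q_u$ over the good edges $(u,v)$. Then $y_v\le j$, and $\sum_{v\in K}y_v\ge\eta jr/16$ by (11). Set $\gamma_v=\eta y_v/(4r)$, and set $\gamma_v=0$ outside the essential clusters. These numbers satisfy the hypothesis of Lemma 3.1, and their sum over $K$ is at least $\eta^2j/64$. The lemma completes the proof. ∎

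## 4 Matching Lower Bounds

The examples rest on the usual expander mixing argument, applied to the first vertices that turn active. Let $M$ be the matrix with $M_{vu}=1$ for $u\in N(v)$ and zeros elsewhere. Let $J$ be the all-ones matrix, and let $\|\cdot\|$ be the operator norm.

**Lemma 4.1.** *If $p>0$ and $\|M-pJ\|\le\lambda$, then $\mathrm{sav}\le(2n\lambda^2/p^2)^{1/3}$.*

*Proof.* Let $S$ be perfect, with $|S|=n/2-s$ and $s>0$. List the other vertices in order of activation. Let $T$ consist of the first $\lceil s/2\rceil$ of them, and let $A$ be $S\cup T$ without the last vertex of $T$.

Let $z$ be $1$ on $A$ and $-1$ elsewhere. Its entries sum to at most $-s$. Every $v\in T$ has at least half of its in-neighbors in $A$, so $(Mz)_v\ge0$ and $((M-pJ)z)_v\ge ps$. Therefore $(s/2)p^2s^2\le\lambda^2n$. ∎

For an undirected $d$-regular graph, let $\lambda$ be the second largest absolute value of an adjacency eigenvalue. Taking $p=d/n$ gives
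$$\mathrm{sav}\le(2\lambda^2/d^2)^{1/3}\,n.\tag{12}$$

**Theorem 4.2.** *There is an absolute constant $C$ such that for every $d\ge2$ and $\sigma\in(0,1]$ there are arbitrarily large undirected $d$-regular graphs with $\sigma_v\ge\sigma$ for all $v$ and*
$$\mathrm{opt}(G)\ge\frac n2-C\varphi(\sigma,d)\,n.$$

*Proof.* One graph suffices, since we may take disjoint copies. For $d<16$ take $K_{d,d}$ and note that $\varphi\ge1/16$. Assume $d\ge16$.

Suppose $\sigma>1/8$. As $n\to\infty$, a random $d$-regular graph is triangle-free with probability bounded away from zero [3]. It has $\lambda\le2\sqrt{d-1}+1$ with probability tending to one [8]. Take a graph with both properties. Then $\sigma_v=1$ for all $v$, and (12) gives $\mathrm{sav}=O(nd^{-1/3})=O(\varphi(\sigma,d)n)$.

Suppose $\sigma\le1/8$. Let $k$ be the least even integer with $k\ge2\sigma d$, so that $2\le k\le d/2$. Let $G$ be the complement of a $k$-regular graph $F$ on $n=d+1+k$ vertices. The set $N(v)$ spans at least $nk/2-k^2$ edges of $F$. Hence
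$$\sigma_v\ge\frac{k(d+1-k)}{d(d-1)}\ge\frac k{2d}\ge\sigma.$$
Every perfect set has at least $d/2$ vertices, so $\mathrm{sav}\le(k+1)/2=O((\sigma+1/d)n)$. This proves the claim for $\sigma\le d^{-1/2}$, with any choice of $F$.

For $\sigma>d^{-1/2}$ we have $n^{1/3}\le k\le n/2$. In this range, Tikhomirov and Youssef [18] proved that a random $k$-regular graph on $n$ vertices has $\lambda=O(\sqrt k)$ with probability at least $1-1/n$. Choose such an $F$. Its complement has $\lambda=O(\sqrt k)=O(\sqrt{\sigma d})$, and (12) gives $\mathrm{sav}=O((\sigma/d)^{1/3}n)$. ∎

**Corollary 4.3.** *As $n\to\infty$, the largest size of a minimum perfect set among $n$-vertex tournaments with positive in-degrees is $n/2-\Theta(n^{2/3})$. This holds under majority and under strict majority thresholds.*

*Proof.* A perfect set for strict majority is also perfect for majority. It is therefore enough to prove the lower bound for majority and the upper bound for strict majority.

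Take a prime $q\equiv3\pmod4$ with $n\le q\le2n$. The Paley tournament on $q$ vertices is strongly connected, so it has a cycle of length $n$. Let $G$ be the subtournament on the vertices of that cycle. The skew-symmetric sign matrix $R$ of the Paley tournament satisfies $RR^{\mathsf T}=qI-J$. Its principal submatrix $M-M^{\mathsf T}$ thus has norm at most $\sqrt q$. Since $M+M^{\mathsf T}=J-I$, we get $\|M-J/2\|\le(\sqrt q+1)/2$. Lemma 4.1 gives $\mathrm{sav}=O(n^{2/3})$.

Conversely, Corollary 3.3 gives a perfect set $S$ for majority thresholds with $|S|\le n/2-\Omega(n^{2/3})$. Order the vertices by activation time, breaking ties arbitrarily. Sample each vertex independently with probability $p=n^{-1/2}$, and add the sample to $S$. Add also every vertex $v$ that has exactly $d_v/2$ later in-neighbors, none of them sampled. By induction along the ordering, the resulting set is perfect for strict majority.

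The expected number of added vertices is at most $pn+\sum_v\exp(-pd_v/2)$. In a tournament the $(i+1)$-st smallest in-degree is at least $i/2$, so this is $O(\sqrt n)$. ∎

**Remark.** We did not optimize the constants $c$ and $C$. The restriction to majority enters through Lemma 2.1, which guarantees that a biased ordering and its reverse cost at most $n$ together. We do not prove an analogue of (1) for thresholds $\lceil\vartheta d_v\rceil$ with $\vartheta\ne1/2$.
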